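# Why Is Forgetting Slow? A Short Proof of the Complexity Lower Bound in Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine Unlearning (MU) is worthwhile only when it is cheaper than retraining. Van Waerebeke, Lorenzi, Neglia and Scaman (2025) identified a regime in which, for strongly convex losses, no first-order method without access to the forget data saves more than a constant factor. We give a short, self-contained proof of their theorem, with explicit constants. The idea is to draw the label of the forget data uniformly from an interval. The pre-trained model is then uniform on a window that slides with the retain optimum. Differentiating an output probability leaves two terms: one comes from the gradient samples, and the other from the two ends of the window, which the unlearning guarantee makes hard to distinguish. Applied to each coordinate, the same computation yields the dependence on the dimension that the original work left open.

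## 1 Introduction

When part of a training set must be erased, one can either retrain on the remaining data or modify the existing model. The second option starts close to the solution, but it must hide what the starting point reveals about the erased data. Whether this head start saves computation is a basic question in MU.

Van Waerebeke et al. (2025), henceforth VLNS, measure the saving by the *unlearning complexity ratio* $T^U_e/T^S_e$. It compares the numbers of stochastic gradients that optimal unlearning and optimal retraining need to reach excess risk $e$. Their main result (their Theorem 2) is that the ratio is bounded below by a constant once $e$ falls under a threshold set by the forget fraction and the privacy budget.

Their proof joins two hard problems by a doubly indexed chain of intermediate runs, alternately changing the retain labels and the starting point. It bounds each link in total variation, sums the links using an arctangent estimate for binomial distributions, and converts the sum into a risk bound by a coupling. We show that this construction can be avoided.

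**Contributions.** Our tool is one application of the product rule (Lemma B.1). In particular:

- We prove the lower bound of VLNS over their whole parameter range, with no intermediate runs, binomial distance estimates or couplings (Theorem 1). The lower-bound argument is contained in Appendix B.1.
- We obtain it from a single inequality between time, privacy and accuracy, valid for every privacy budget (Proposition 1).
- For $\epsilon\le1$, $\delta\le1/8$ and an atomless retain distribution, we close the gap in the dimension between the lower and upper thresholds of VLNS (Theorem 2).

## 2 Related Work

**Certified Unlearning.** The $(\epsilon,\delta)$ notion of unlearning goes back to Ginart et al. (2019) and is modeled on differential privacy (Dwork and Roth, 2014). Neel et al. (2021) and Allouah et al. (2025) analyze gradient methods that satisfy it. Huang and Canonne (2023), Xie et al. (2026) and Regehr et al. (2026) prove lower bounds on statistical accuracy in other access models.

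**Comparisons with Retraining.** The closest work is VLNS, and we know of no simpler proof of their bound than their own. Van Waerebeke et al. (2026) later showed that gradients of the forget data circumvent it for smooth losses. We take from VLNS the quadratic losses with random signs, the view of the output as a function of the signs and the starting point, and the use of a second forget distribution to move that point. The variance computation in Lemma B.1 also occurs inside their binomial estimate. We use none of their lemmas. Our new step is to average over the forget label.

**Lower Bound Techniques.** Reducing stochastic optimization to estimating the bias of a coin is classical (see Agarwal et al., 2012), as are the two-point and hypercube methods of Le Cam and Assouad (see Yu, 1997). Bounding the derivative of an expectation through the score is the Cramér–Rao argument. In privacy it underlies the fingerprinting lemma (Bun et al., 2017) and the score attack (Cai et al., 2023). That a moving average has a finite difference as its derivative is also standard, and is used for instance by Flaxman et al. (2005).

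## 3 Problem Setup

This section recalls the model of VLNS.

**Notations.** Fix $L,\mu>0$, and set $R=L/(2\mu)$ and $e_0=L^2/(8\mu)=\mu R^2/2$. We write $\mathbb B$ for the Euclidean ball of radius $R$ about the origin of $\mathbb R^d$, and $v_1,\dots,v_d$ for the canonical basis. The letter $e$ always denotes a positive target excess risk.

### 3.1 Learning and Unlearning Setups

The training distribution on $\mathbb R^s$ is $\mathcal D=r_f\mathcal D_f+(1-r_f)\mathcal D_r$, where $\mathcal D_f$ is to be forgotten and $\mathcal D_r$ retained. We take $r_f\in(0,1)$ and put
$$\rho=\frac{r_f}{1-r_f}.$$

**Assumption 1** (loss regularity). Each $\ell(\cdot,\xi)$ is differentiable, $L$-Lipschitz and $\mu$-strongly convex on $\mathbb B$.

Let $\mathcal F_{sc}$ be the class of these losses. The expected losses under $\mathcal D$ and $\mathcal D_r$ are $\mathcal L$ and $\mathcal L_r$, with minimizers $\theta^*$ and $\theta^*_r$ in $\mathbb B$. The *excess risk* of $\theta$ is $\mathcal L_r(\theta)-\mathcal L_r(\theta_r^*)$.

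**Assumption 2** (flexible distributions). Every number in $[0,1]$ is the $\mathcal D_r$-probability of some measurable set. There is a distribution $\mathcal D_f'$ such that $\mathcal D_r,\mathcal D_f,\mathcal D_f'$ have pairwise disjoint supports.

Both assumptions are those of VLNS, and they are in force throughout.

### 3.2 Iterative First-Order Algorithms

A $T$-step algorithm applies a measurable update rule
$$(\theta_{t+1},m_{t+1})=A\big(\theta_t,\nabla\ell(\theta_t,\xi_t),m_t,\omega\big),\qquad 0\le t<T,$$
and returns $\theta_T$. The $\xi_t$ are independent samples from $\mathcal D_r$, the memory $m_t$ is initially empty, and $\omega$ is an independent seed. The rule does not depend on $\ell$. A *learning* algorithm starts at $\theta_0=0$. An *unlearning* algorithm starts at $\theta_0=\theta^*$, and its output is denoted $\mathcal U(\mathcal D_r,\mathcal D_f)$.

### 3.3 Unlearning Guarantees

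**Definition 1.** An algorithm is *$(\epsilon,\delta)$-unlearning* if, for all losses, all $\mathcal D_r,\mathcal D_f,\mathcal D_f'$ and all measurable $S$,
$$\mathbb P[\mathcal U(\mathcal D_r,\mathcal D_f)\in S]\le \exp(\epsilon)\,\mathbb P[\mathcal U(\mathcal D_r,\mathcal D'_f)\in S]+\delta .$$

If two probabilities satisfy $x\le\exp(\epsilon)y+\delta$, then $y\ge\exp(-\epsilon)x-\delta\ge x-\epsilon-\delta$. Replacing the forget distribution therefore changes any output probability by at most
$$\eta=\min\{1,\epsilon+\delta\}.\tag{1}$$

### 3.4 Minimax Computation Times

An algorithm *reaches* $e$ if its expected excess risk is at most $e$ for every $\ell\in\mathcal F_{sc}$. Let $T^S_e$ be the least $T$ for which a $T$-step learning algorithm reaches $e$. Let $T^U_e$ be the least $T$ for which a $T$-step $(\epsilon,\delta)$-unlearning algorithm does.

Thus $T$ is chosen before the loss, as it is in the proofs of VLNS. Read literally, their displayed definition would let $T$ depend on the unknown loss. Appendix C shows that their theorem would be false under that reading.

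## 4 Regimes of Unlearning Complexity

We now state the results and leave the proofs to the Appendix. As in VLNS, the strength of the privacy constraint is $\kappa_{\epsilon,\delta}=\epsilon^{-1}\sqrt{2\ln(1.25/\delta)}$.

### 4.1 Speed of Retraining from Scratch

For the denominator of the ratio we need only the usual rate of stochastic gradient descent.

**Lemma 4.1.** If $e<e_0$, then $T^S_e\le16e_0/e$.

### 4.2 Inefficient Unlearning Regime

Accuracy must be paid for either in gradients or in privacy.

**Proposition 1** (Time–privacy trade-off). Let $\epsilon,\delta\ge0$ and $T\ge1$. If a $T$-step $(\epsilon,\delta)$-unlearning algorithm reaches $e$, then
$$\sqrt T+\frac{\eta}{\rho}\ \ge\ \frac18\sqrt{\frac{e_0}{e}}.$$

The proof has three steps: 1) we label the retain data by signs of mean $a$, and the forget data by a number $b$ drawn uniformly from $[-1,1]$; 2) we differentiate in $a$ the probability that the output has a positive first coordinate, and find a slope of at most $\sqrt T+\eta/\rho$; 3) we observe that an accurate algorithm must find the sign of $a$, which requires a steep slope.

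When the privacy term is at most half of the right-hand side, we recover the theorem of VLNS.

**Theorem 1** (Inefficient regime). Let $\delta\in[10^{-8},\epsilon]$ and $c=2^{-16}$. If
$$e<\min\Big\{1,\ c\Big(\frac{r_f}{1-r_f}\Big)^2\big(1+\kappa_{\epsilon,\delta}^2\big)\Big\}\,e_0,$$
then $T^U_e/T^S_e\ge2^{-12}$.

### 4.3 Dependence on the Dimension

Retain labels can be spread over all $d$ coordinates while the forget label is concentrated on one. Relative to the retain signal, this widens the window by a factor $\sqrt d$.

**Theorem 2** (Inefficient regime in dimension $d$). Suppose that $\mathcal D_r$ has no atoms, $\epsilon\le1$ and $10^{-8}\le\delta\le\min\{\epsilon,1/8\}$. If
$$e<\min\big\{1,\ 2^{-20}\rho^2(1+d\kappa_{\epsilon,\delta}^2)\big\}\,e_0,$$
then $T^U_e/T^S_e\ge2^{-16}$.

### 4.4 Discussion

By adding noise and fine-tuning, VLNS obtain $T^U_e/T^S_e=O\big(\rho^2(1+d\kappa_{\epsilon,\delta}^2)e_0/e\big)$ (their Theorem 3). They leave open whether the factor $d$ is necessary. Under the hypotheses of Theorem 2 it is, and the boundary of the inefficient regime is determined up to a universal constant.

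The restriction $\delta\in[10^{-8},\epsilon]$ serves only to compare $\eta$ with $\kappa_{\epsilon,\delta}$. We have not optimized the constants.

## 5 Conclusion

With a uniformly random forget label, the unlearning guarantee appears as the boundary term of a derivative. This gives the inefficient regime directly, together with its dependence on the dimension. Our argument does not determine the sharp dependence on $\delta$ as $\delta\to0$.

## A Upper Bound

**Proof of Lemma 4.1.** We recall the argument of Lacoste-Julien et al. (2012). Run stochastic gradient descent, projected on $\mathbb B$, with step size $2/(\mu(t+1))$ at step $t\ge1$. Let $D_t=\mathbb E\|\theta_t-\theta_r^*\|^2$, and let $\Delta_t$ be the expected excess risk of $\theta_t$. Expanding the square and using strong convexity gives
$$t\Delta_{t-1}\le\frac{L^2}{\mu}+\frac\mu4\big[t(t-1)D_{t-1}-t(t+1)D_t\big].$$
The brackets telescope over $1\le t\le T$. By convexity, the average of the $\theta_{t-1}$ with weights proportional to $t$ has expected excess risk at most $2L^2/(\mu(T+1))=16e_0/(T+1)$. Keep this average in memory and return it at step $T=\lfloor16e_0/e\rfloor$. ∎

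## B Lower Bounds

### B.1 The Inefficient Regime

For $a\in[-1,1]$, let $P_a(z)=\prod_t\frac{1+az_t}{2}$ be the law of $T$ independent signs of mean $a$.

**Lemma B.1** (Sliding window). Let $\lambda>0$, let $\varphi:\{\pm1\}^T\times\mathbb R\to[0,1]$ be measurable, and put
$$q(a,b)=\mathbb E_{Z\sim P_a}\,\varphi(Z,\lambda a+b),\qquad p(a)=\frac12\int_{-1}^1q(a,b)\,db.$$
Suppose that $q(a,1)-q(a,-1)\le\eta$ for all $a$. If $K\ge\max\{1,\sqrt T+\lambda\eta\}$ and $\gamma=1/(4K)$, then $p(\gamma)-p(-\gamma)\le\frac12$.

*Proof.* We have
$$p(a)=\sum_zP_a(z)\,w_z(a),\qquad w_z(a)=\frac12\int_{\lambda a-1}^{\lambda a+1}\varphi(z,u)\,du\in[0,1].$$
All these functions of $a$ are Lipschitz. By the product rule, for almost every $a$,
$$p'(a)=\mathbb E_{Z\sim P_a}\Big[w_Z(a)\sum_t\frac{Z_t-a}{1-a^2}\Big]+\frac\lambda2\big(q(a,1)-q(a,-1)\big).\tag{2}$$
The sum over $t$ has mean $0$ and variance $T/(1-a^2)$. We may therefore replace $w_Z$ by $w_Z-\frac12$, and Cauchy–Schwarz bounds the first term by $\frac12\sqrt{T/(1-a^2)}$. The second term is at most $\lambda\eta/2$. Since $\gamma\le\frac14$, we get $p'\le K$ almost everywhere on $[-\gamma,\gamma]$, so $p(\gamma)-p(-\gamma)\le2\gamma K=\frac12$. ∎

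**Proof of Proposition 1.**

*The losses.* Given $a,b\in[-1,1]$, Assumption 2 provides a function $g:\mathbb R^s\to[-1,1]$ that takes values $\pm1$ on $\operatorname{supp}\mathcal D_r$ with $\mathcal D_r$-mean $a$, equals $b$ on $\operatorname{supp}\mathcal D_f$, and equals $-b$ elsewhere. Let
$$\ell_{a,b}(\theta,\xi)=\frac\mu2\,\|\theta-Rg(\xi)v_1\|^2.$$
Its gradient has norm at most $2\mu R=L$ on $\mathbb B$, so $\ell_{a,b}\in\mathcal F_{sc}$. The excess risk of $\theta$ is $\frac\mu2\|\theta-Rav_1\|^2$, and the starting point is
$$\theta^*=R\big((1-r_f)a+r_fb\big)v_1=Rr_f\,(a/\rho+b)\,v_1 .$$

*Privacy.* Start the update rule at $Rr_fu\,v_1$ and feed it the gradients $\mu(\theta_t-Rz_tv_1)$. Let $\varphi(z,u)$ be the probability, over the seed, that the output has a positive first coordinate. This function is measurable because the rule is. With $\lambda=1/\rho$, the number $q(a,b)$ is the probability of that event in the actual run on $\ell_{a,b}$.

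For the loss $\ell_{a,1}$, replacing $\mathcal D_f$ by $\mathcal D_f'$ changes the forget label from $1$ to $-1$. So (1) gives $q(a,1)-q(a,-1)\le\eta$, and Lemma B.1 applies with $K=\sqrt T+\eta/\rho\ge1$.

*Accuracy.* When $a=\pm\gamma$, a first coordinate of the wrong sign costs at least $e_0\gamma^2$. Hence, for every $b$,
$$e\ge e_0\gamma^2\big(1-q(\gamma,b)\big)\qquad\text{and}\qquad e\ge e_0\gamma^2\,q(-\gamma,b).$$
Adding these and averaging over $b$ gives
$$2e\ \ge\ e_0\gamma^2\big(1-p(\gamma)+p(-\gamma)\big)\ \ge\ \frac{e_0\gamma^2}{2}=\frac{e_0}{32K^2}.$$
That is, $K\ge\frac18\sqrt{e_0/e}$. ∎

**Proof of Theorem 1.** Since $\eta\le\min\{1,2\epsilon\}$ and $\delta\ge10^{-8}$,
$$\eta^2(1+\kappa_{\epsilon,\delta}^2)\le1+8\ln(1.25\cdot10^8)<256.\tag{3}$$
The hypothesis on $e$ thus gives $\eta/\rho<\frac1{16}\sqrt{e_0/e}$. By Proposition 1, an $(\epsilon,\delta)$-unlearning algorithm that reaches $e$ in $T\ge1$ steps has $T\ge e_0/(256e)$.

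It remains to exclude $T=0$, where the output is $\theta^*$. In that case $q(0,1)-q(0,-1)=1$, which forces $\eta=1$ and hence $e<\min\{1,\rho^2\}e_0$. But for $\ell_{1,-1}$ the excess risk of $\theta^*$ is $4r_f^2e_0\ge\min\{1,\rho^2\}e_0$, so $e$ is not reached.

Therefore $T_e^U\ge e_0/(256e)$, and Lemma 4.1 gives $T^U_e/T^S_e\ge2^{-12}$. ∎

### B.2 Dependence on the Dimension

**Proof of Theorem 2.** Consider a $T$-step $(\epsilon,\delta)$-unlearning algorithm that reaches $e$. As $\mathcal D_r$ has no atoms, for each $a\in[-1,1]^d$ there is a map $Z:\operatorname{supp}\mathcal D_r\to\{\pm1\}^d$ whose coordinates are independent under $\mathcal D_r$, with means $a_1,\dots,a_d$.

For $y,y'$ in the unit ball, let $g$ equal $Z/\sqrt d$ on $\operatorname{supp}\mathcal D_r$, $y$ on $\operatorname{supp}\mathcal D_f$, and $y'$ elsewhere. The loss $\frac\mu2\|\theta-Rg(\xi)\|^2$ lies in $\mathcal F_{sc}$, and its excess risk is $\frac\mu2\|\theta-Ra/\sqrt d\|^2$. The law $Q_{a,y}$ of the output does not depend on $y'$. Replacing $\mathcal D_f$ by $\mathcal D_f'$ gives
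$$Q_{a,y}(S)\le\exp(\epsilon)\,Q_{a,y'}(S)+\delta\qquad\text{for all }y,y',S.\tag{4}$$
For $T=0$ and $y\ne y'$ these laws would be distinct point masses, contradicting $\delta<1$. Thus $T\ge1$.

Put $\lambda=1/(\rho\sqrt d)$, $K=\sqrt T+\lambda\eta$ and $\gamma=1/(4K)$. Fix $j$, fix $a_i\in\{\pm\gamma\}$ for $i\ne j$, and take $y=bv_j$. Coordinate $j$ of $\theta^*$ is $Rr_f(\lambda a_j+b)$, and the other coordinates are fixed. The sampled signs in coordinates $i\ne j$ have a fixed law and are independent of those in coordinate $j$, so we may count them as part of the seed.

Lemma B.1 then applies to the event $S_j=\{\langle\theta,v_j\rangle>0\}$. Writing $a^\pm$ for the vectors with $a_j=\pm\gamma$, it gives
$$\frac12\int_{-1}^1\big[Q_{a^+,bv_j}(S_j^c)+Q_{a^-,bv_j}(S_j)\big]\,db\ge\frac12 .$$
By (4) with $y'=0$,
$$Q_{a^+,0}(S_j^c)+Q_{a^-,0}(S_j)\ge\exp(-\epsilon)\big(\tfrac12-2\delta\big)\ge\tfrac1{16}.$$

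Now take $y=0$ and draw $a$ uniformly from $\{\pm\gamma\}^d$. Each output coordinate has the wrong sign with probability at least $1/32$, and each wrong sign costs at least $e_0\gamma^2/d$. Hence $e\ge e_0\gamma^2/32$, which implies $K\ge\frac1{32}\sqrt{e_0/e}$.

By (3), $\eta^2(1+d\kappa_{\epsilon,\delta}^2)<256d$, so the hypothesis gives $\lambda\eta<\frac1{64}\sqrt{e_0/e}$. Therefore $T\ge2^{-12}e_0/e$, and Lemma 4.1 concludes. ∎

## C Conventions on Computation Time

The following two remarks concern the definitions. Neither is used above.

**The horizon must precede the loss.** Suppose each loss were instead charged the first time at which its own expected excess risk is at most $e$. Then Theorem 1 would fail for every $c>0$, with any positive constant in its conclusion. To see this, take $d=1$, $e=c\rho^2e_0/2$, $\epsilon=4LR/e$ and $\delta=10^{-8}$, and let $\rho\to0$.

From $\mathcal L(\theta^*)\le\mathcal L(\theta_r^*)$, the excess risk of $\theta^*$ is at most $\rho L|\theta^*-\theta^*_r|$. Strong convexity then gives $|\theta^*-\theta_r^*|\le2\rho L/\mu$. By convexity, any $\theta$ between these two points has excess risk at most $\rho L|\theta-\theta_r^*|$. So with $h=e/(2\rho L)$, some point $\theta^*+kh$ with integer $|k|\le64/c$ has excess risk at most $e/2$.

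Add one Laplace variable of scale $2R/\epsilon$ to all these points, and output their projections on $\mathbb B$ in turn. This is $(\epsilon,0)$-unlearning, and the noise costs at most $2LR/\epsilon=e/2$. The unlearning time would be at most $1+128/c$.

On the other hand, suppose a learning algorithm is charged at most $n$ on every $\ell_{a,0}$ with $|a|\le\frac12$. Since $P_a\ge2^{-n}P_0$ on $\{\pm1\}^n$, each such $a$ has a time $t\le n$ with $\mathbb E_{P_0}(\theta_t/R-a)^2\le2^ne/e_0$. The values of $a$ served by one $t$ lie in an interval of length $2\sqrt{2^ne/e_0}$. Hence $2(n+1)\sqrt{2^ne/e_0}\ge1$, so $n\to\infty$ and the ratio would tend to $0$.

**Free noise.** In the formal model of VLNS, which we follow, a zero-step algorithm returns $\theta^*$. In their trivial regime they also count a random perturbation of $\theta^*$ as taking no steps. Under that convention, for any $\tau\in(0,1)$, Theorem 1 holds with $c=2^{-16}\tau^2$ for targets $e\le(1-\tau)^2e_0$.

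Only $T=0$ needs a new argument. Put $\sigma=\sqrt{e/e_0}$, so that $\eta/\rho<\tau/(16\sigma)$ by (3). The proof of Proposition 1 with $K=1+\eta/\rho$ gives $\sigma>1/16$, and hence $\eta/\rho<\tau$.

For $T=0$, equation (2) gives $p(1)-p(-1)\le\eta/\rho$. This remains true when $p$ is defined from any event $\{\langle\theta,v_1\rangle>Rx\}$. Integrating over $x\in[-1,1]$ shows that the mean of $\langle\theta,v_1\rangle/R$, clipped to $[-1,1]$ and averaged over $b$, rises by at most $2\eta/\rho$ from $a=-1$ to $a=1$. Accuracy forces a rise of at least $2-2\sigma\ge2\tau$, a contradiction.
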